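# Local Well-Posedness and Convergence of a Mortar Method for Stable Frictionless Two-Body and Self-Contact at Finite Strain

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze frictionless contact between smooth hyperelastic bodies, including self-contact, under the exact nonpenetration condition. We start from a $W^{2,p}$ equilibrium, $3<p<4$, at which the second variation of the Lagrangian is coercive. Its deformation may be large, and no regularity of its contact set is assumed. The contact zone must be covered by one coordinate system, and clamping is allowed only on whole boundary components. In three dimensions we also require a convex surface stiffness at the points where gap and pressure both vanish; this holds for isotropic materials up to a strain threshold. We prove that all nearby data have a locally unique $W^{2,p}$ equilibrium. We then consider linear elements on quasi-uniform nonmatching meshes, with piecewise constant multipliers and a Moreau-Yosida parameter $0\le\alpha\lesssim h$. This method has a locally unique solution and converges with the optimal order $h$. Stresses and contact pressures converge uniformly. The main tool is a mesh-independent regularity estimate for the discrete solutions.

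## 1 Introduction

We study the equilibrium of hyperelastic bodies that touch each other, or themselves, without friction. The problems have the form

$$\min_\varphi\ J(\varphi)=\int_\Omega \big(W(x,\nabla\varphi)-f\cdot\varphi\big)\,dx\quad\text{subject to}\quad \varphi=g\ \text{ on }\Gamma_D,\quad z(\varphi)\ge0. \tag{1}$$

Here $\varphi$ is the deformation, $W$ is the stored energy, and $z(\varphi)$ is the gap between two pieces of the *deformed* boundary. The shape of the interface and the pairs of material points that meet on it are unknown.

Ulbrich, Ulbrich and Bratzke [23] developed regularization error estimates and a multigrid semismooth Newton method for contact problems with nonquadratic energies. Their Newton theory needs an energy of class $C^2$ on $H^1$ and a linear constraint. Problem (1) has neither property, which causes two difficulties.

First, $J$ is smooth only on spaces such as $W^{1,\infty}$. Discrete gradients must therefore be controlled pointwise, without a discrete maximum principle. Second, differentiating the gap costs a derivative, because the surfaces slide. The second variation then contains the gradient of the contact pressure. To bound it on $H^1$ we need more than half a derivative of the pressure. Hölder estimates cannot supply this, since already the Hertz pressure is no better than $C^{1/2}$.

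We resolve both difficulties by one estimate (Theorem 3). Discrete pressures and boundary gradients have $s$ derivatives in $L^4$, for any fixed $s<3/4$, on all scales above the mesh size and uniformly in $h$. It yields the following results near a stable $W^{2,p}$ equilibrium:

- Problem (1) is locally well posed (Theorem 1).
- A mortar method on nonmatching meshes, with or without Moreau-Yosida regularization, has a locally unique solution with error $O(h)$ (Theorem 2).
- If the gap is measured along a fixed direction, a semismooth Newton method converges locally superlinearly to the discrete solution (Theorem 4).

The hypotheses are the geometric condition (G), the coercivity condition (S), and the convexity condition (K). The last is automatic in two dimensions, where every smooth material is covered. Strict complementarity is not needed. We do not treat friction or junctions of clamped and free boundary parts, and we do not claim a mesh-independent Newton radius.

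For finite-strain self-contact, Ciarlet and Nečas [6] proved that energy minimizers exist, but they derived the contact conditions only for smooth minimizers. Palmer and Healey [13] obtained equilibrium equations for second-gradient materials. The classical local theory in $W^{2,p}$ [5, Ch. 6] excludes unilateral conditions. Regularity is known for linear isotropic elasticity against a rigid obstacle [2,19,20] and for scalar quasilinear problems [22]. Mortar methods are widely used at finite strain [14,15], and convergent solvers for the discrete problems exist [24]. Their discretization error analysis [3,8,10] assumes linearized kinematics and a prescribed pairing of the surfaces. We know of no published well-posedness theorem or discretization error estimate for (1) with two deformable surfaces.

Several ingredients come from earlier work. Multipliers on an intermediate surface appear in [12], locally averaged constraints in [8], and cellwise interpenetration volumes in [1]. We use Simon's scaling method [21] and, like Dolzmann [7], Campanato norms of finite element functions. Compactness with an unbounded constant contact force also occurs in [22]. The reduction of isotropic contact to a nonlocal obstacle problem is used in [19]. We rely on the classification of convex solutions of such problems by Ros-Oton and Weidner [18]. The required convexity is proved directly; for an approach by the Bernstein technique see [17].

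Section 2 describes the problem, and section 3 the discretization and the main results. Section 4 treats a model problem in a half-space. Section 5 contains the regularity estimate. Existence and error estimates follow in section 6, and the Newton method in section 7.

## 2 Problem setting

Fix $d\in\{2,3\}$ and $3<p<4$. Let $\Omega\subset\mathbb R^d$ be a bounded open set with smooth boundary and outer normal $n$. Its components are the bodies. We assume:

- $\partial\Omega$ is the disjoint union of $\Gamma_D$ and $\Gamma_N$, each a union of components of $\partial\Omega$.
- $W$ is smooth on $\bar\Omega\times\{\det F>0\}$. The symbol $D$ denotes differentiation in $F$.
- $f\in L^\infty(\Omega)^d$ and $g\in C^2(\bar\Omega)^d$.

Let $\mathbf U=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\}$. We work near a deformation $\bar\varphi\in W^{2,p}(\Omega)^d$ with $\det\nabla\bar\varphi>0$ on $\bar\Omega$.

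Contact may occur between relatively open sets $\Gamma_1,\Gamma_2\subset\Gamma_N$ with disjoint closures. They may belong to the same body. Let $\Psi=(\pi,\zeta)$ be a smooth diffeomorphism from a neighborhood of $\bar\varphi(\bar\Gamma_1\cup\bar\Gamma_2)$ into $\mathbb R^{d-1}\times\mathbb R$, with $\det\nabla\Psi=1$. Put $e=(\nabla\Psi)^{-1}e_d$. For a deformation $\varphi$ define

$$\sigma_i=\pi\circ\varphi|_{\Gamma_i},\qquad z(\varphi)=\zeta\circ\varphi\circ\sigma_1^{-1}-\zeta\circ\varphi\circ\sigma_2^{-1}. \tag{2}$$

If $\Psi$ is the identity, $z$ is the vertical distance between the surfaces. We write $\sigma$ for either $\sigma_i$, and a bar marks quantities belonging to $\bar\varphi$. Let $S\subset\mathbb R^{d-1}$ be bounded and open.

**Assumption (G)** Each $\bar\sigma_i$ is a $C^1$ diffeomorphism near $\bar\Gamma_i$, and $\bar S\subset\bar\sigma_i(\Gamma_i)$. The function $e(\bar\varphi)\cdot\operatorname{cof}(\nabla\bar\varphi)n$ is negative on $\Gamma_1$ and positive on $\Gamma_2$. Moreover, $\bar z>0$ on $\partial S$.

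For $\varphi$ close to $\bar\varphi$ in $W^{1,\infty}$, the maps $\sigma_i$ are uniformly bi-Lipschitz, and $z(\varphi)$ is defined near $\bar S$.

*Remark 1* Suppose that $\bar z\ge0$ and that $\bar\varphi$ identifies no points of $\bar\Omega$ other than the pairs with zero gap. For $\varphi$ close to $\bar\varphi$ in $C^1$, overlap is then possible only near those pairs. There the material lies above the first graph and below the second. Thus $z(\varphi)\ge0$ on $S$ is equivalent to injectivity of $\varphi$ on $\Omega$.

Implicit differentiation of (2) gives

$$z'(\varphi)v=(\nu\cdot v)\circ\sigma_1^{-1}-(\nu\cdot v)\circ\sigma_2^{-1},\qquad \nu=\frac{\operatorname{cof}(\nabla\varphi)n}{e(\varphi)\cdot\operatorname{cof}(\nabla\varphi)n}. \tag{3}$$

By approximation, the integrated form of (3) along segments also holds for Lipschitz $\varphi$ and $v$. The vector $\operatorname{cof}(\nabla\varphi)n$ depends only on the tangential gradient $\nabla_\Gamma\varphi$.

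Pressures $q$ on $S$ are extended by zero. We put $\rho=q\circ\sigma$ on $\Gamma_1\cup\Gamma_2$ and $\rho=0$ on the rest of $\Gamma_N$. The Jacobian of $\sigma$ is the modulus of the denominator in (3), so

$$-\int_S q\,z'(\varphi)v=\int_{\Gamma_N}\rho\,\operatorname{cof}(\nabla\varphi)n\cdot v. \tag{4}$$

Let $\operatorname{osc}_r u(x)$ be the essential oscillation of $u$ on the part of its domain in $B(x,r)$. For $h\ge0$ set

$$[u]_{s,h}=\sup_{r\ge h,\ r>0}r^{-s}\|\operatorname{osc}_r u\|_{L^4}.$$

The $L^4$ norm is taken over $\Gamma_N$ if $u$ is defined on $\Omega$, and otherwise over the domain of $u$. Bounds on this seminorm are preserved by Lipschitz functions of $u$ and by bi-Lipschitz changes of variables.

Morrey's inequality gives $\operatorname{osc}_r\nabla\varphi(x)\le Cr^{1-d/p}\|\nabla^2\varphi\|_{L^p(\Omega\cap B(x,Cr))}$ for small $r$. Integrating the fourth power over $\Gamma_N$ yields

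$$[\nabla\varphi]_{s_1,0}\le C\|\varphi\|_{W^{2,p}},\qquad s_1:=\tfrac32-\tfrac3p\in\left(\tfrac12,\tfrac34\right). \tag{5}$$

## 3 Optimality conditions, discretization and regularization

### 3.1 Optimality conditions

The Lagrangian is $\mathcal L(\varphi,q)=J(\varphi)-\int_Sq\,z(\varphi)$. A *strong solution* is a pair $(\varphi,q)\in W^{2,p}(\Omega)^d\times C_c(S)$ such that

$$\varphi=g\ \text{ on }\Gamma_D,\qquad \mathcal L_\varphi(\varphi,q)=0\ \text{ on }\mathbf U,\qquad \min(q,z(\varphi))=0\ \text{ on }S. \tag{6}$$

By (4), $DW(x,\nabla\varphi)n=-\rho\operatorname{cof}(\nabla\varphi)n$ on $\Gamma_N$. Thus $q$ is the Cauchy contact pressure, and (5) also bounds $[q]_{s_1,0}$ and $[\nabla z(\varphi)]_{s_1,0}$.

The second variation is

$$\begin{aligned}\mathcal L_{\varphi\varphi}[v,w]={}&\int_\Omega D^2W(x,\nabla\varphi)[\nabla v,\nabla w]+\int_{\Gamma_N}\rho\,\big(D\!\operatorname{cof}(\nabla\varphi)[\nabla v]\,n\big)\cdot w\\&+\int_{\Gamma_1\cup\Gamma_2}\big(\nabla(q\circ\pi)(\varphi)\cdot v\big)\big(\operatorname{cof}(\nabla\varphi)n\cdot w\big).\end{aligned}$$

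Use a smooth approximation of $\bar\sigma_i$ as a chart of $\Gamma_i$, and note that $\nabla q\circ\sigma=(\nabla\sigma)^{-T}\nabla\rho$. The boundary integrals become sums of terms

$$\int a_1\,w\,\partial_jv\qquad\text{and}\qquad\int a_2\,v\,w\,\partial_j\rho. \tag{7}$$

Here $v,w$ stand for components, and $a_1,a_2$ are smooth functions of $(x,\varphi,\nabla_\Gamma\varphi,\rho)$, cut off outside a neighborhood of $\sigma^{-1}(\bar S)$. For strong solutions, the next lemma defines these terms as bounded forms on $H^1$.

**Lemma 1** *For $a\in C_c(\mathbb R^{d-1})$ let $\|a\|_{\mathcal M}=\|a\|_\infty+\big(\int_0^1\|\operatorname{osc}_ta\|_{L^4}^2\,t^{-2}dt\big)^{1/2}$. For compactly supported Lipschitz functions $v,w$,*

$$\|av\|_{H^{1/2}}\le C\|a\|_{\mathcal M}\|v\|_{H^{1/2}},\qquad|\langle\partial_j\rho,avw\rangle|\le C\|a\|_{\mathcal M}\|\rho\|_{\mathcal M}\|v\|_{H^{1/2}}\|w\|_{H^{1/2}}.$$

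*If $\|a\|_\infty\to0$, while the supports and $[a]_{s,0}$ stay bounded for some $s>1/2$, then $\|a\|_{\mathcal M}\to0$.*

*Proof* See appendix A.1.

**Assumption (S)** $(\bar\varphi,\bar q)$ is a strong solution for data $(\bar f,\bar g)$, and $\bar a:=\mathcal L_{\varphi\varphi}(\bar\varphi,\bar q)$ satisfies $\bar a[v,v]\ge c\|v\|_{H^1}^2$ on $\mathbf U$ with $c>0$.

**Lemma 2** *Under (G) and (S), $D^2W(x,\nabla\bar\varphi(x))$ satisfies the Legendre-Hadamard condition uniformly. For $x\in\Gamma_N$, the constant tensor $A=D^2(W+\bar\rho(x)\det)(x,\nabla\bar\varphi(x))$ satisfies*

$$\int A\nabla V:\nabla V\ge c\int|\nabla V|^2 \tag{8}$$

*on the tangent half-space, for all $V\in H^1$ with bounded support.*

*Proof* See appendix A.2.

Let $y\in S$ satisfy $\bar z(y)=\bar q(y)=0$. At $x_i=\bar\sigma_i^{-1}(y)$, let $A_i$, $n_i$, $\nu_i$ and $j_i$ be the values of $D^2W(\cdot,\nabla\bar\varphi)$, $n$, $\bar\nu$ and the Jacobian of $\bar\sigma_i$. For $\xi\in\mathbb R^{d-1}\setminus\{0\}$ put $\xi_i=(\nabla_\Gamma\bar\sigma_i)^T\xi$. The *surface stiffness* at $y$ is

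$$m(\xi)=\min\sum_{i=1}^2\frac1{j_i}\int_0^\infty A_iG_i:\overline{G_i}\,dt,\qquad G_i=\mathrm iV_i\otimes\xi_i-V_i'\otimes n_i. \tag{9}$$

The minimum is over $V_i\in H^1(0,\infty;\mathbb C^d)$ with $\nu_1\cdot V_1(0)-\nu_2\cdot V_2(0)=1$. It measures the energy needed to open a sinusoidal gap. By (8), $m$ is positive and smooth off the origin. It is even and homogeneous of degree one, and we set $m(0)=0$.

**Assumption (K)** At every $y\in S$ with $\bar z(y)=\bar q(y)=0$, the function $m$ is convex.

For $d=2$ we have $m(\xi)=c|\xi|$, so (K) always holds. For $d=3$ it means $m+m''\ge0$ on the unit circle. If both tangent moduli, written in the deformed configuration, are invariant under rotations about the common normal, then $m^2$ is a quadratic form and the inequality is strict. It therefore persists under small changes of the moduli. In particular, (K) holds for isotropic materials while the strain at these points is below a threshold depending on the materials.

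*Example 1* Consider two stress-free bodies with frame-indifferent energies and positive definite elasticity tensors, each clamped on a boundary component. Place them by rigid motions so that they touch as in (G), at a point or along a region. Then $\bar q=0$, and (S) is Korn's inequality. More generally, any finite deformation with coercive $J''$ satisfies (S) at the instant when two parts of the boundary first touch.

### 3.2 Discretization

Take shape-regular, quasi-uniform simplicial meshes of size $h$ on polyhedral approximations $\Omega_h$. Map them onto $\Omega$ by piecewise smooth homeomorphisms that fix the vertices and have gradient $I+O(h)$, see [11]. Let $\mathcal S_h$ be the lifted space of continuous linear elements, $I_h$ the nodal interpolation, and $\mathbf U_h=\mathcal S_h^d\cap\mathbf U$. The meshes on $\Gamma_1$ and $\Gamma_2$ are unrelated.

The *cells* are the cubes contained in $S$ of a grid of width $\kappa h$. Let $M_h$ be the space of cellwise constant functions, and $\Pi_h$ the cell average. We fix $\kappa$ so large that, for all $\varphi$ near $\bar\varphi$, each cell $Q$ contains $\sigma_1(\Gamma_1\cap\operatorname{supp}\theta_Q)$ for the nodal basis function $\theta_Q$ of some node $x_Q\in\Gamma_1$.

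Fix $c_\alpha>0$ and let $0\le\alpha\le c_\alpha h$. We seek $\varphi_h\in I_hg+\mathbf U_h$ and $q_h\in M_h$ with

$$\mathcal L_\varphi(\varphi_h,q_h)=0\ \text{ on }\mathbf U_h,\qquad\min\big(q_h,\ \Pi_hz(\varphi_h)+\alpha q_h\big)=0\ \text{ on each cell}. \tag{10}$$

For $\alpha=0$, the constraint says that the signed volume between the surfaces over each cell is nonnegative. For $\alpha>0$, (10) is the optimality system of the Moreau-Yosida functional $J+\frac1{2\alpha}\|[-\Pi_hz]_+\|_{L^2}^2$.

### 3.3 Main results

Let $\mathcal N_\delta$ be the set of pairs with $\|\varphi-\bar\varphi\|_{W^{1,\infty}}\le\delta$ and $\|q-\bar q\|_\infty\le\delta$.

**Theorem 1** *Let (G), (S) and (K) hold. There are $\delta,\varepsilon,R,C>0$ such that, whenever*

$$\|f-\bar f\|_\infty+\|g-\bar g\|_{C^2}\le\varepsilon, \tag{11}$$

*there is exactly one strong solution $(\varphi,q)\in\mathcal N_\delta$ with $\|\varphi\|_{W^{2,p}}\le R$. It again satisfies (G) and (S). The solutions for two sets of data obey*

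$$\|\varphi-\varphi'\|_{H^1}+\|q-q'\|_{H^{-1/2}}\le C\big(\|f-f'\|_{L^2}+\|g-g'\|_{C^1}\big).$$

**Theorem 2** *Let (G), (S) and (K) hold. The constants in Theorem 1, and $h_0,\beta_0>0$, can be chosen so that the following is true. For all data with (11), all $h\le h_0$ and all $\alpha\in[0,c_\alpha h]$, system (10) has exactly one solution in $\mathcal N_\delta$, and*

$$\|\varphi_h-\varphi\|_{H^1}+\|q_h-q\|_{H^{-1/2}}+h^{1/2}\|q_h-q\|_{L^2}\le Ch, \tag{12}$$

$$\|\varphi_h-\varphi\|_{W^{1,\infty}}+\|q_h-q\|_\infty\le Ch^{\beta_0}. \tag{13}$$

If $d=2$, or if $m+m''>0$ in (K), the new solution also satisfies (K) for small $\varepsilon$. The theorems can then be applied again along a loading path. From now on (G), (S) and (K) are assumed.

## 4 The contact problem in a half-space

Let $A$ be a constant symmetric tensor that satisfies (8) for $\mathbb R^l$-valued functions on $\mathbb R^d_+$, and let $b\in\mathbb R^l\setminus\{0\}$. As in (9), define

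$$m(\xi)=\min_{b\cdot V(0)=1}\int_0^\infty AG:\bar G\,dt,\qquad G=\mathrm iV\otimes\xi+V'\otimes e_d.$$

We call $U\in H^1_{\rm loc}(\overline{\mathbb R^d_+})^l$ a *global solution* if, after addition of an affine function,

$$\int_{\mathbb R^d_+}A\nabla U:\nabla V=\langle Y,b\cdot V\rangle \tag{14}$$

for all $V\in H^1$ with bounded support. Here $Y\in H^{-1/2}_{\rm loc}$ and $Z=b\cdot U|_{\mathbb R^{d-1}}$ must satisfy one of the following:

1. $Y=0$.
2. $Z=0$.
3. $m$ is convex, $Y\ge0$, $Z\ge0$, and $\langle Y,\chi^2Z\rangle=0$ for all $\chi\in C_c^\infty$.

Let $E_U(X,\varrho)$ be the root mean square deviation of $\nabla U$ from its mean on $\mathbb R^d_+\cap B(X,\varrho)$.

**Proposition 1** *Let $\frac12<\gamma<1$, and let $U$ be a global solution with $E_U(0,\varrho)\le\varrho^\gamma$ for $\varrho\ge1$. There is a set $\Sigma\subset\mathbb R^{d-1}$, empty or affine of dimension $d-2$, such that*

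$$|\nabla^2U(X)|\le CL^{\gamma-1}\Big(1+\big(L/\operatorname{dist}(X,\Sigma)\big)^{1/2}\Big)\qquad\text{for }L\ge1,\ |X|\le L.$$

*The constant depends only on $\gamma$, the dimensions, and the bounds of $A$.*

We use the following special case of [18, Thm. 1.2].

**Classification theorem** *Let $K\ge0$ be an even, nonzero kernel on $\mathbb R^2$, homogeneous of degree $-3$ and bounded on the unit circle. Put $\Lambda u(x)=\mathrm{p.v.}\int(u(x)-u(x+y))K(y)\,dy$. Let $Z\ge0$ be convex, with $0\in\partial\{Z>0\}$ and $|\nabla Z|\le C(1+|x|)^\gamma$ for some $\gamma\in(\frac12,1)$. Suppose that, as distributions in $\{Z>0\}$, $\Lambda\nabla Z=0$ and $\Lambda(Z(\cdot+a)-Z)\ge0$ for all $a$. Then $Z=(x\cdot a_0)_+^{3/2}$ for some vector $a_0$.*

The same statement on $\mathbb R$ follows by adding a dummy variable.

*Proof of Proposition 1* Cases 1 and 2 are coercive linear problems with constant coefficients. On any ball where one of them holds, the standard estimates [9] give

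$$|\nabla^2U(X)|\le C\varrho^{-1}E_U(X,\varrho). \tag{15}$$

Letting $\varrho\to\infty$ shows that $U$ is affine in these cases. Consider case 3, and write $\delta_au=u(\cdot+a)-u$ for tangential $a$. Constants in Steps 1–3 may depend on $U$.

*Step 1: Reduction to the boundary.* Complementarity gives $\langle\delta_aY,\chi^2\delta_aZ\rangle\le0$. Test the equation for $\delta_aU$ with $\chi^2\delta_aU$, and recover $\partial_d^2U$ from the system. This gives $\|\nabla^2U\|_{L^2(B_\varrho)}\le C\varrho^{-1}\|\nabla U\|_{L^2(B_{2\varrho})}$. Hence $Z$ is continuous, $YZ=0$ almost everywhere, and the trace theorem gives

$$\varrho^{1-d}\int_{|x|<\varrho}\big(|\nabla Z|^2+Y^2\big)\le C\varrho^{2\gamma}\qquad(\varrho\ge1). \tag{16}$$

Let $\Lambda$ be the operator with symbol $m$. It has the integral form above, with a kernel $K$ homogeneous of degree $-d$. For $d=2$, $K$ is a positive multiple of $|y|^{-2}$. For $d=3$, its restriction to the circle is $\frac1{2\pi}(m+m'')(\cdot+\frac\pi2)\ge0$. Thus $P_t=e^{-t\Lambda}$ is convolution with a stable probability density. For $t=1$, this density and its derivatives are $O((1+|x|)^{-d})$.

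Let $V_\xi$ be the minimizer defining $m(\xi)$. It decays exponentially and is smooth in $\xi\ne0$. For $\hat\chi\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$, let $\Phi$ be the inverse tangential Fourier transform of $\hat\chi(\xi)V_\xi(X_d)$. Then $\Phi$ decays rapidly, $b\cdot\Phi=\chi$ on the boundary, and

$$\int A\nabla\Phi:\nabla V=\int_{\mathbb R^{d-1}}(\Lambda\chi)\,b\cdot V.$$

Taking $V=U$ and using (14) gives $\int Y\chi=\int Z\Lambda\chi$. Therefore $\Lambda\delta_aZ-\delta_aY$ has Fourier support at the origin and is a polynomial. By (16), its pairing with $\varrho^{1-d}\chi(\cdot/\varrho)$ is $O(\varrho^{\gamma-1})$ for every test function $\chi$. Hence

$$\Lambda\delta_aZ=\delta_aY. \tag{17}$$

*Step 2: A Kato inequality.* Let $w=Z(\cdot+a)+Z(\cdot-a)-2Z=w_+-w_-$. Where $w<0$ we have $Z>0$ and $Y=0$, so $\Lambda w\ge0$ there by (17).

Let $K_0$ be an even, smooth, compactly supported kernel with $0\le K_0\le K$. Split $\Lambda=\Lambda_0+\Lambda_1$ according to $K=K_0+(K-K_0)$. Kato's inequality gives $\Lambda_1w_-\le-1_{\{w<0\}}\Lambda_1w$. It follows by mollifying $w$ and approximating $t\mapsto t_-$ by smooth convex functions. Direct evaluation gives $\Lambda_0w_-\le-1_{\{w<0\}}(\Lambda_0w+K_0*w_+)$. Adding these inequalities,

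$$\Lambda w_-\le-1_{\{w<0\}}\,K_0*w_+\le0. \tag{18}$$

Testing with $P_t\chi$, $\chi\ge0$, and integrating in $t$ shows that $w_-\le P_tw_-$. With (16), this gives $N(\varrho):=\sup_{B_\varrho}w_-\le C\varrho^\gamma$ for $\varrho\ge1$.

*Step 3: Convexity.* Suppose that $w_-\not\equiv0$, and fix $\gamma'\in(\gamma,1)$. Let $\varrho_k$ maximize $\varrho^{-\gamma'}N(\varrho)$ on $[k,\infty)$. Put $w_k=w(\varrho_k\cdot)/N(\varrho_k)$ and $u_k=(w_k)_-$. Then

$$\sup_{B_1}u_k=1,\qquad u_k\le(1+|x|)^{\gamma'},\qquad u_k\le P_1u_k. \tag{19}$$

A subsequence converges weakly* in $L^\infty_{\rm loc}$ to some $u\ge0$. By homogeneity, (18) holds for $w_k$ with every admissible $K_0$. Moving one difference onto $K_0$ and using (16), we get $K_0*w_k=O(\varrho_k^{\gamma-1})$ locally uniformly. Thus $K_0*(w_k)_+\to K_0*u$ locally uniformly.

Test (18) with $\chi\ge0$, and use $u_k\le C_\chi1_{\{w_k<0\}}$ on its support. In the limit,

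$$\int\chi\,u\,(K_0*u)\le C_\chi',$$

with a constant independent of $K_0$. Choose $K_0(y)=K(y)\chi_0(jy)$, where $\chi_0$ is a radial cutoff supported in an annulus. Then $\int K_0=cj$, and $K_0/(cj)$ is an approximate identity. Letting $j\to\infty$ gives $\int\chi u^2=0$. Hence $u=0$ and $P_1u_k\to0$ uniformly on $B_1$. This contradicts (19), so $Z$ is convex.

*Step 4: Conclusion.* Convexity and (16) give $|\nabla Z|\le C(1+|x|)^\gamma$. If $\{Z>0\}$ is empty or all of $\mathbb R^{d-1}$, we are in case 2 or 1. Otherwise (17) and the classification theorem give $Z=((x-x_0)\cdot a_0)_+^{3/2}$. Let $\Sigma=\partial\{Z>0\}$.

The function $Z$ is invariant under translations along $\Sigma$ and under the scaling of degree $3/2$ about $x_0$. The corresponding transforms of $U$ differ from $U$ by solutions of case 2, hence by affine functions. So $\nabla^2U$ is constant along $\Sigma$ and homogeneous of degree $-1/2$ about $x_0$.

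Estimate (15) holds on all balls that miss $\Sigma$. If $\Sigma$ misses $B_{2L}$, it gives the claim directly. Otherwise, apply it at the points of $B_{4L}$ at distance $L$ from $\Sigma$, and use homogeneity and translation invariance. □

## 5 Mesh-independent regularity of discrete solutions

For the existence proof we need a perturbed version of (10). Let $\varphi\in I_hg+\mathbf U_h$ and $q\in M_h$ satisfy

$$\begin{gathered}\int_\Omega DW(x,\nabla\varphi):\nabla v-\int_Sq\,z'(\varphi)v=\int_\Omega(G:\nabla v+f\cdot v)+\int_{\Gamma_N}\tau\cdot v\quad\forall v\in\mathbf U_h,\\ \min\big(q,\ \Pi_h(z(\varphi)+\psi)+\alpha q\big)=0.\end{gathered} \tag{20}$$

Fix $s\in(\frac12,\frac34)$ and put $\beta=s-\frac12$. We assume that $\psi$ is Lipschitz and that the quantities

$$\|f\|_\infty,\ \ \|g\|_{C^2},\ \ \|G\|_\infty,\ \ \|\tau\|_\infty,\ \ [G]_{s,h},\ \ [\tau]_{s,h},\ \ [\nabla\psi]_{s,h},\ \ \sup_{r\ge h}r^{-\beta}\|\operatorname{osc}_rG\|_{L^\infty(\Omega)} \tag{21}$$

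are bounded by a constant $C_0$.

**Theorem 3** *Given $s$ and $C_0$, there are $\delta_0,h_0,C_1>0$ with the following property. If $h\le h_0$, $0\le\alpha\le c_\alpha h$ and $\|\psi\|_\infty\le\delta_0$, then every solution of (20) in $\mathcal N_{\delta_0}$ satisfies*

$$[\nabla_\Gamma\varphi]_{s,h}+[q]_{s,h}\le C_1,\qquad\|\operatorname{osc}_r\nabla\varphi\|_{L^\infty(\Omega)}+\|\operatorname{osc}_rq\|_\infty\le C_1r^\beta\quad(r\ge h). \tag{22}$$

The proof occupies this section. For small $\delta_0$ and $h$, the second equation in (20) forces $q=0$ outside any given neighborhood of $\{\bar z=0\}$. In particular, $q=0$ near $\partial S$.

### 5.1 Auxiliary oscillation estimates

Let $F(x,r)$ be the mean of $\nabla\varphi$ on $\Omega\cap B(x,r)$, and $E(x,r)$ the root mean square deviation from it. For $x\in\Gamma_N$ put

$$\begin{aligned}\omega(x,r)&=\|\nabla\varphi-F(x,r)\|_{L^\infty(\Gamma_N\cap B(x,r))}+\operatorname{osc}_r\rho(x),\\ \eta(x,r)&=\min(r,1)+\operatorname{osc}_rG(x)+\operatorname{osc}_r\tau(x)+\operatorname{osc}_r\nabla\psi(\sigma(x)).\end{aligned}$$

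The last term is present only if $\sigma(x)\in S$. In that case $x$ has a *partner* on the other surface, with the same image under $\sigma$. We write $\hat E,\hat\omega,\hat\eta$ for the sums over $x$ and its partner, if there is one. The pairing is bi-Lipschitz, so this changes $L^4$ norms by a bounded factor. Set

$$M_N=\sup_{r\ge Nh}r^{-s}\|E(\cdot,r)\|_{L^4(\Gamma_N)}.$$

**Lemma 3** *For every large $N$ there is $C_N$ such that $\|\omega(\cdot,r)\|_{L^4}\le C_N(1+M_N)r^s$ for all $r\ge h$.*

*Proof* It suffices to consider small $r\ge Nh$. Let $r_j=2^{-j}r$, and let $j_*$ be the last index with $r_j\ge Nh$. The gradient $\nabla\varphi$ is constant up to $O(h)$ on each element. Comparing successive means, we obtain for $x'\in\Gamma_N\cap B(x,r)$

$$\|\nabla\varphi-F(x,r)\|_{L^\infty(\Omega\cap B(x',Ch))}\le Ch+CE(x,2r)+C_N\sum_{j=0}^{j_*}E(x',r_j). \tag{23}$$

Moreover,

$$E(x',r_j)^4\le Cr_j^{1-d}\int_{\Gamma_N\cap B(x,2r)}E(\cdot,2r_j)^4. \tag{24}$$

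The $L^4$ norm in $x$ of $\sup_{x'}E(x',r_j)$ is therefore at most $CM_Nr^s2^{-j(s-(d-1)/4)}$. This is summable in $j$ and bounds the first part of $\omega$.

For the pressure, test (20) with $v=\theta_Q\,e(\varphi(x_Q))$. Use (4) and $\int_\Omega\nabla\theta_Q=\int_{\Gamma_N}\theta_Qn$. This expresses $q|_Q$ as a smooth function of $x_Q$, $\varphi(x_Q)$ and local means of $\nabla\varphi,G,\tau$. The error is bounded by a constant times $h$ plus the oscillations of these three functions on $B(x_Q,Ch)$. The bound for $\operatorname{osc}_r\rho$ now follows from (21) and (23). □

### 5.2 Compactness

Fix $\gamma\in(s,\frac34)$.

**Lemma 4** *Consider solutions of (20) in $\mathcal N_{\delta_k}$ with $\|\psi_k\|_\infty\le\delta_k\to0$. Let $x_k\in\Gamma_N$, and let $r_k$, $\epsilon_k$ and $h_k/r_k$ be positive and tend to zero. Suppose that for each fixed $\varrho=2^j$, $j\ge0$,*

$$\hat E(x_k,\varrho r_k)\le C_2\varrho^\gamma\epsilon_k,\qquad\hat\eta(x_k,\varrho r_k)+\hat\omega(x_k,\varrho r_k)^2=o(\epsilon_k). \tag{25}$$

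*Then, for every $L\ge1$,*

$$\liminf_{k\to\infty}\ \epsilon_k^{-4}(Lr_k)^{1-d}\int_{\Gamma_N\cap B(x_k,Lr_k)}E(\cdot,r_k)^4\le C_3L^{4\gamma-3}.$$

*The constant $C_3$ depends only on $C_2$, $\gamma$ and the reference state.*

*Proof* We pass to subsequences freely and often omit $k$. If the limit of $x_k$ is not a contact point of $\bar\varphi$, then $\rho=0$ near it. In that case Steps 1, 2, 3 and 5 apply with one surface and zero pressure. We therefore assume that $x_k$ and its partner are points $x^1\in\Gamma_1$ and $x^2\in\Gamma_2$, with common projection $y_k\to y_*$ and $\bar z(y_*)=0$.

*Step 1: Rescaling.* Let $F_i=F(x^i,r)$. Choose uniformly smooth charts $\Theta_i$ from a half-ball into $\bar\Omega$ with

$$\Theta_i(0)=x^i,\qquad\partial_d\Theta_i(0)=-n,\qquad\nabla\pi(\varphi(x^i))F_i\,\partial_j\Theta_i(0)=e_j\quad(j<d).$$

Define

$$U_{k,i}(X)=\frac{\big(\varphi-I_h(F_i\,\cdot+c_i)\big)(\Theta_i(rX))}{r\epsilon},\qquad T_{k,i}(X')=\frac{\sigma_i(\Theta_i(rX'))-y_k}{r}.$$

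The constant $c_i$ makes the mean of $U_{k,i}$ on the unit half-ball zero. By (25), $U_k=(U_{k,1},U_{k,2})$ converges weakly in $H^1_{\rm loc}$ to some $U$ with $E_U(0,\varrho)\le CC_2\varrho^\gamma$. Also, $T_{k,i}$ tends to the identity in $W^{1,\infty}_{\rm loc}$.

Let $\nu_i$ be the vector in (3) computed from $x^i$, $\varphi(x^i)$ and $F_i$. Put

$$B_kV=(\nu_1\cdot V_1)\circ T_{k,1}^{-1}-(\nu_2\cdot V_2)\circ T_{k,2}^{-1},\qquad b=\lim(\nu_1,-\nu_2).$$

The operators $B_k$ are locally uniformly bounded from $H^1$ to $H^{1/2}$. By density of smooth functions, they converge strongly to $V\mapsto b\cdot V$.

Fix a bump function $\chi_0\ge0$ with $\chi_0(0)>0$. Let $\lambda$ be the mean of $q(y_k+r\,\cdot)$ with weight $(I_h\chi_0)\circ T_{k,1}^{-1}$, where $I_h$ now refers to the rescaled mesh. Set

$$\mu_k=\frac{q(y_k+r\,\cdot)-\lambda}{\epsilon},\qquad P_k=\frac\lambda\epsilon\ge0,\qquad\alpha_k'=\frac\alpha r\to0.$$

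Split $q=\lambda+(q-\lambda)$ in the first equation of (20). By (4) and the Piola identity, the constant $\lambda$ contributes $\lambda\int_\Omega\operatorname{cof}\nabla\varphi:\nabla v$. It thus replaces $W$ by $W+\lambda\det$. In the other part we replace $\nu$ by $\nu_i$. On bounded rescaled sets, the resulting error is

$$|q-\lambda|\,|\nu-\nu_i|\le C(\hat\omega^2+\epsilon^2+r^2)=o(\epsilon).$$

Now linearize $D(W+\lambda\det)$ at $(x^i,F_i)$, freeze $G$ and $\tau$, and integrate the constant stresses by parts. For discrete $V$ supported in a fixed ball, we obtain

$$\int_{\mathbb R^d_+}A\nabla U_k:\nabla V=\int_{\mathbb R^{d-1}}\big(\mu_kB_kV+t_k\cdot V\big)+o(1)\|V\|_{H^1}. \tag{26}$$

Here $t_k\in\mathbb R^{2d}$ is constant. The block diagonal tensor $A$ consists of the two tensors of Lemma 2, written in the limiting coordinates.

Next we rescale the gap. Since $\nu_i\cdot e(\varphi(x^i))=1$, the vector $\nu_i$ is the gradient at $\varphi(x^i)$ of $\zeta-a_i\cdot\pi$ for some $a_i\in\mathbb R^{d-1}$. Both $(\zeta-a_i\cdot\pi)\circ\varphi-\nu_i\cdot\varphi$ and $\nu_i\cdot I_h(F_i\,\cdot)$ have tangential gradient $O(r)$ on the sets considered. Hence

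$$\frac{(z(\varphi)+\psi+\alpha q)(y_k+r\,\cdot)}{r\epsilon}=\ell_k+Z_k+\alpha_k'\mu_k=:S_k. \tag{27}$$

Here $\ell_k$ is affine and $Z_k-B_kU_k\to0$ in $W^{1,\infty}_{\rm loc}$. Thus $Z_k\to Z:=b\cdot U$ weakly in $H^{1/2}_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The sequences $P_k$ and $\ell_k$ may be unbounded.

*Step 2: Bounds for the pressure.* Let $e_*=e(\varphi(x^1))$. For $V=(\Xi e_*,0)$ we have $B_kV=\Xi\circ T_{k,1}^{-1}$. The choice $\Xi=I_h\chi_0$ removes the pressure term from (26), so $t_k\cdot(e_*,0)$ is bounded. Consequently, for discrete $\Xi$ supported in a fixed ball,

$$\Big|\int\mu_k\,\Xi\circ T_{k,1}^{-1}\Big|\le C\|\Xi\|_{H^1}.$$

Taking $\Xi=\sum_Q\mu_k|_Q\,\theta_Q$ over the cells in a ball bounds $(h/r)^{1/2}\mu_k$ in $L^2_{\rm loc}$. Now take for $\Xi$ the Scott-Zhang interpolant of an extension of $u\circ T_{k,1}$, where $u\in H^{1/2}$ has bounded support. Its boundary error in $L^2$ is at most $C(h/r)^{1/2}\|u\|_{H^{1/2}}$. So $\mu_k$ is bounded in $H^{-1/2}_{\rm loc}$.

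Equation (26) then bounds all of $t_k$. Thus $\mu_k\rightharpoonup\mu$ and $t_k\to t$, and

$$\int A\nabla U:\nabla V=\langle\mu,b\cdot V\rangle+\int_{\mathbb R^{d-1}}t\cdot V. \tag{28}$$

*Step 3: The energy defect.* Choose discrete functions $\tilde U_k\to U$ in $H^1_{\rm loc}$, and put $w_k=U_k-\tilde U_k$. For a cutoff $\chi$, elementwise inverse estimates bound $\|I_h(\chi^2w_k)-\chi^2w_k\|_{H^1}$ by a local $L^2$ norm of $w_k$, which tends to zero. Also $\chi^2\circ T_{k,i}^{-1}\to\chi^2$ in $W^{1,\infty}$. Testing (26) with $I_h(\chi^2w_k)$ and using (8) gives

$$c\|\nabla(\chi w_k)\|_{L^2}^2\le\Delta_k+o(1),\qquad\Delta_k:=\int\mu_k\chi^2Z_k-\langle\mu,\chi^2Z\rangle. \tag{29}$$

*Step 4: Complementarity.* Let $\chi_k$ be the cell average of $\chi^2$, and put $Y_k=P_k+\mu_k\ge0$. By (20) and (27),

$$\int\chi_kS_k\ge0,\qquad\int Y_k\chi_kS_k=0. \tag{30}$$

Step 2 gives $\|\mu_k(\chi_k-\chi^2)\|_{L^2}\le C(h/r)^{1/2}$. We may therefore exchange $\chi_k$ and $\chi^2$ against factors bounded in $L^2$. Let $P=\lim P_k\in[0,\infty]$.

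Suppose first that $\ell_k$ converges to some $\ell$. Then $\ell+Z\ge0$. By (30), $\int(P'+\mu_k)\chi_kS_k\le0$ whenever $P'\le P_k$. Dropping the nonnegative term $\alpha_k'\int\chi_k\mu_k^2$, we find

$$\langle P'+\mu,\chi^2(\ell+Z)\rangle+\limsup\Delta_k\le0\qquad\text{for all finite }P'\le P.$$

By (29), $\limsup\Delta_k\ge0$. If $P=\infty$, letting $P'\to\infty$ gives $\ell+Z=0$. If $P<\infty$, then $P+\mu\ge0$, and the choice $P'=P$ shows that $P+\mu$ and $\ell+Z$ are complementary. In both cases $\Delta_k\to0$. In the second case $\lambda=P_k\epsilon_k\to0$, so $\bar q(y_*)=0$ and (K) applies.

Suppose now that $|\ell_k|\to\infty$, in some norm on affine functions. By (30), the limit of $\ell_k/|\ell_k|$ is nonnegative on $\mathbb R^{d-1}$, so it is a positive constant. The equality in (30) then gives

$$c|\ell_k|\int\chi_kY_k\le C(1+P_k).$$

Since $\int\chi_kY_k=P_k\int\chi^2+O(1)$, we conclude that $P<\infty$ and $\mu=-P$. For large $k$ we have $\ell_k+\alpha_k'\mu_k\ge\ell_k-\alpha_k'P_k\ge0$ on the support of $\chi_k$. Hence (30) yields $\int Y_k\chi_kZ_k\le0$, which means $\limsup\Delta_k\le0$.

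*Step 5: Conclusion.* In every case, (29) shows that $U_k\to U$ strongly in $H^1_{\rm loc}$. We can absorb $\ell$ by adding an affine function to $U$. By the Legendre-Hadamard condition, any constant traction in (28) can then be adjusted by adding a constant vector times $X_d$. So $U$ is a global solution, and in case 3 its symbol is (9).

Proposition 1 and Poincaré's inequality give, for boundary points $|X'|\le CL$,

$$E_U(X',C)\le CL^{\gamma-1}+CL^{\gamma-1/2}\big(1+\operatorname{dist}(X',\Sigma)\big)^{-1/2}.$$

The mean of the fourth power over $|X'|\le CL$ is at most $CL^{4\gamma-3}$. Strong convergence transfers this bound to $\epsilon_k^{-1}E(\cdot,r_k)$. □

### 5.3 Proof of Theorem 3

*Boundary estimate.* Suppose that no choice of $N,\delta_0,h_0$ makes $M_N$ uniformly bounded. For $N=k$, choose $\delta_k\le1/k$ so small that $k\delta_kC_N\le1$. Then choose a solution in $\mathcal N_{\delta_k}$, with $\|\psi_k\|_\infty\le\delta_k$ and $M:=M_N\ge k$, and a radius $r_k\ge kh_k$ such that

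$$\|E(\cdot,r_k)\|_{L^4}\ge\tfrac12Mr_k^s.$$

Since $E$ is bounded, we can make $r_k$ as small as we wish by taking $M$ large. We arrange that $kr_k\to0$ and that $\nabla\bar\varphi$ and $\bar q$ oscillate by at most $\delta_k$ on balls of radius $Ckr_k$. Then $E$ and $\omega$ are at most $C\delta_k$ on radii up to $kr_k$.

Fix $L\ge1$ and define on $\Gamma_N$

$$\mathcal A(x)^4=(Lr_k)^{1-d}\int_{\Gamma_N\cap B(x,Lr_k)}E(\cdot,r_k)^4,\qquad\mathcal B(x)=\sum_{j\ge0}2^{-j\gamma}\big(\hat E+k\hat\eta+k\delta_k\hat\omega\big)(x,2^jr_k).$$

For large $k$, Fubini's theorem gives $\|\mathcal A\|_{L^4}\ge cMr_k^s$. Lemma 3, (21) and $\gamma>s$ give $\|\mathcal B\|_{L^4}\le CMr_k^s$. Both constants are independent of $L$ and $k$. So there are points $x_k$ with

$$\epsilon_k:=\mathcal A(x_k)>0,\qquad\mathcal B(x_k)\le C_2\epsilon_k,$$

where $C_2$ is independent of $L$ and $k$.

We have $\epsilon_k\le C\delta_k$, and $\hat\omega^2\le C\delta_k\hat\omega$ on radii up to $kr_k$. Hence (25) holds, and Lemma 4 gives $1\le C_3L^{4\gamma-3}$. This is false for large $L$, because $\gamma<3/4$.

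Thus $M_N$ is bounded for some $N,\delta_0,h_0$. Lemma 3 gives the first part of (22). The averaging used in (24) gives $\operatorname{osc}_rq\le Cr^\beta$ and

$$E(x,r)\le Cr^\beta\qquad(x\in\Gamma_N,\ r\ge h). \tag{31}$$

*Remaining points.* Suppose that $\sup_{x\in\bar\Omega,\,r\ge kh_k}r^{-\beta}E(x,r)\ge k$ along a sequence with $\delta_k\to0$. Choose $(x_k,r_k)$ attaining half of the supremum, and put $\epsilon_k=E(x_k,r_k)$. Then $r_k\to0$ and $r_k^\beta=o(\epsilon_k)$. By (31), $\operatorname{dist}(x_k,\Gamma_N)/r_k\to\infty$.

Rescale as in Step 1, using a single chart. There are no contact terms, and the data terms vanish in the limit by (21). The limit solves a constant-coefficient Legendre-Hadamard system, either in $\mathbb R^d$ or in a half-space with affine Dirichlet values. Indeed, in the second case the rescaled boundary values are affine up to $o(1)$ in $W^{1,\infty}_{\rm loc}$.

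Step 3 gives strong convergence, with $\tilde U_k$ chosen to have the Dirichlet values of $U_k$. The excess of the limit grows at most like $\varrho^\beta$, so (15), which also holds for Dirichlet conditions, makes the limit affine. This contradicts $E(x_k,r_k)=\epsilon_k$.

After decreasing $\delta_0$, (31) therefore holds for all $x\in\bar\Omega$. Comparing successive means as in (23) completes the proof. □

## 6 Existence and error estimates

### 6.1 Stability of the optimality system

Let $v^*(x)=\sup_{\Gamma_N\cap B(x,h)}|v|$, and define

$$\|v\|_+=\|v\|_{H^1}+h^{1/2}\|\nabla_\Gamma v\|_{L^2(\Gamma_N)}+\|v^*\|_{L^4(\Gamma_N)},\qquad\|\mu\|_*=\|\mu\|_{H^{-1/2}}+h^{1/2}\|\mu\|_{L^2}.$$

On $\mathcal S_h^d$, the norm $\|\cdot\|_+$ is uniformly equivalent to the $H^1$ norm. For a strong solution, (5) and standard approximation estimates give

$$\|I_h\varphi-\varphi\|_++\|\Pi_hq-q\|_*\le Ch. \tag{32}$$

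Let $\mathcal X=W^{2,p}(\Omega)^d+\mathcal S_h^d$. Given $C_4$ and $\delta$, define the convex set

$$\mathcal K=\big\{(\varphi,q)\in(\mathcal X\times M_h)\cap\mathcal N_{2\delta}:\ [\nabla_\Gamma\varphi]_{s_1,h}+[q]_{s_1,h}\le C_4\big\}.$$

For two pairs in $\mathcal K$ we write $u=\varphi-\varphi'$, $\mu=q-q'$ and $\mathcal R=\mathcal L_\varphi(\varphi,q)-\mathcal L_\varphi(\varphi',q')$. The same load is used in both terms of $\mathcal R$.

**Lemma 5** *Fix $C_4$ and $\vartheta>0$. If $\delta$ and $h$ are small, then for all pairs in $\mathcal K$, all $w\in\mathcal X$ and all $\tilde\mu\in L^2(S)$:*

a) $\big|\int\tilde\mu\,z'(\varphi)w\big|\le C\|\tilde\mu\|_*\|w\|_{H^1}$,

b) $\|\mu\|_*\le C\sup_{v\in\mathbf U_h}\int\mu\,z'(\varphi)v\,/\,\|v\|_{H^1}$,

c) $\big|\mathcal Rw+\int\mu\,z'(\varphi)w\big|\le C\|u\|_+\|w\|_+$,

d) $\mathcal Ru+\int\mu\,(z(\varphi)-z(\varphi'))\ge\bar a[u,u]-\vartheta\|u\|_+^2$.

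*Proof* If $[a]_{s_1,h}\le C$, write $a=a^\sharp+a^\flat$, where $a^\sharp$ is the mollification at scale $h$. Then

$$[a^\sharp]_{s_1,0}\le C,\qquad\|\nabla a^\sharp\|_{L^4}\le Ch^{s_1-1},\qquad\|(a^\flat)^*\|_{L^4}\le Ch^{s_1}. \tag{33}$$

a) Split $\nu$ in (3) in this way, after a cutoff. By Lemma 1, the part with $\nu^\sharp$ is at most $C\|\tilde\mu\|_{H^{-1/2}}\|w\|_{H^1}$. The other part is at most $Ch^{s_1}\|\tilde\mu\|_{L^2}\|w\|_{L^4(\Gamma_N)}$.

b) For $\xi\in\mathcal S_h$ supported near $\Gamma_1$, take $v=I_h(\xi\,e(\varphi))$. Then $\|v\|_{H^1}\le C\|\xi\|_{H^1}$, and $z'(\varphi)v$ equals $\xi\circ\sigma_1^{-1}$ up to an $L^2$ error $Ch\|\xi\|_{H^1}$. The two choices of test function from Step 2 of Lemma 4 bound $h^{1/2}\|\mu\|_{L^2}$ and then $\|\mu\|_{H^{-1/2}}$. The additional term $Ch\|\mu\|_{L^2}$ is absorbed.

c), d) Let $(\varphi,q)\in\mathcal K$, and mollify $q$ at a scale much smaller than $h$. Since $q$ is cellwise constant, the resulting $\rho$ satisfies $\int_{B(x,h)}|\nabla\rho|\le Ch^{d-2}\operatorname{osc}_{Ch}q(\sigma(x))$, uniformly in the mollification. Replacing $a_1,a_2,\rho$ in (7) by $a_1^\sharp,a_2^\sharp,\rho^\sharp$ produces the errors

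$$\int a_1^\flat\,w\,\partial_jv,\qquad\int a_2^\flat\,vw\,\partial_j\rho,\qquad-\int\rho^\flat\,\partial_j(a_2^\sharp vw).$$

Use Hölder's inequality and (33); for the middle term, sum over balls of radius comparable to $h$. Each error is at most $C(h^{s_1-1/2}+h^{2s_1-1})\|v\|_+\|w\|_+$.

The smoothed coefficients have bounded $[\cdot]_{s_1,0}$ seminorms, and they approach those of $\bar a$ uniformly as $\delta,h\to0$. By Lemma 1,

$$\big|\mathcal L_{\varphi\varphi}(\varphi,q)[v,w]-\bar a[v,w]\big|\le\vartheta\|v\|_+\|w\|_+ \tag{34}$$

for small $\delta$ and $h$. This argument uses the bounds on $\varphi$ and $q$ separately.

Integrating (34) from $\varphi'$ to $\varphi$ with $q'$ fixed gives c). Along the segment $(\varphi_t,q_t)$ between the two pairs, the mixed derivatives cancel:

$$\frac d{dt}\Big(\mathcal L_\varphi(\varphi_t,q_t)u+\int\mu\,z(\varphi_t)\Big)=\mathcal L_{\varphi\varphi}(\varphi_t,q_t)[u,u].$$

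This gives d). The mollification of the pressures is removed by dominated convergence. □

**Lemma 6** *Fix $C_4$. For small $\delta$ and $h$, any two pairs in $\mathcal K$, and any $w\in\mathcal X$ with $u-w\in\mathbf U_h$,*

$$c\big(\|u\|_+^2+\|\mu\|_*^2\big)\le C\big(\|\mathcal R\|_{\mathbf U_h'}^2+\|w\|_+^2\big)+\int\mu\,(z(\varphi)-z(\varphi')). \tag{35}$$

*Proof* Parts b) and c) of Lemma 5 give $\|\mu\|_*\le C(\|\mathcal R\|_{\mathbf U_h'}+\|u\|_+)$. Assumption (S) and norm equivalence on $\mathbf U_h$ give $\bar a[u,u]\ge c\|u\|_+^2-C\|w\|_+^2$. By a) and c),

$$\mathcal Ru\le\|\mathcal R\|_{\mathbf U_h'}\|u-w\|_{H^1}+C\big(\|u\|_++\|\mu\|_*\big)\|w\|_+.$$

Insert these estimates into d) with small $\vartheta$, and apply Young's inequality. □

### 6.2 Proof of Theorems 1 and 2

*Step 1: A homotopy.* Let $\varphi_0=I_h\bar\varphi$, and let $q_0$ be the cellwise minimum of $\bar q$. Then $\min(q_0,\Pi_h\bar z)=0$. Let $\mathcal R_0=\mathcal L_\varphi(\varphi_0,q_0)$, formed with the load $\bar f$. Uniform convergence of $\nabla\varphi_0$ and $q_0$ gives $\|\mathcal R_0\|_{\mathbf U_h'}\to0$.

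For $t\in[0,1]$ put $\psi=t(\bar z-z(\varphi_0))$, and consider

$$\varphi\in I_hg+\mathbf U_h,\qquad\mathcal L_\varphi(\varphi,q)=t\mathcal R_0\ \text{ on }\mathbf U_h,\qquad\min\big(q,\Pi_h(z(\varphi)+\psi)+\alpha q\big)=0. \tag{36}$$

The parameters $(f,g,\alpha,t)$ range over a convex set. For $t=0$ we recover (10). For $(\bar f,\bar g,0,1)$, the pair $(\varphi_0,q_0)$ is a solution.

System (36) has the form (20), with load $f-t\bar f$ and

$$G=t\,DW(x,\nabla\varphi_0),\qquad\tau=t\,\rho_0\operatorname{cof}(\nabla\varphi_0)n.$$

By (5) and $\bar\varphi\in C^{1,s_1-1/2}$, the quantities (21) are uniformly bounded for $s=s_1$ and $\varepsilon\le1$. Also $\|\psi\|_\infty\le Ch$.

*Step 2: Choice of constants.* Apply Theorem 3 to (36) with $s=s_1$. Apply it also to (10) with some $s_2\in(1-\frac1p,\frac34)$. Take common constants $\delta_0$ and $C_1$.

Suppose that $(\varphi,q)\in\mathcal N_{\delta_0}$ solves (6) weakly and satisfies (22) with $s=s_2$ and $h=0$. Since $s_2>1-1/p$ and $p<4$, the boundary values of $\varphi$ are bounded in $W^{2-1/p,p}(\partial\Omega)$. The tensor $D^2W(x,\nabla\varphi)$ is Hölder continuous and, for small $\delta_0$, satisfies the Legendre-Hadamard condition. Difference quotients for the Dirichlet problem give $\varphi\in H^2$. The $L^p$ theory for strongly elliptic systems with continuous coefficients then gives $\|\varphi\|_{W^{2,p}}\le R$, with a uniform constant. This defines $R$.

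Choose $C_4>C_1$ so large that the seminorm bound in $\mathcal K$ holds for $(\varphi_0,q_0)$. Require the same for $(\varphi,\Pi_hq)$ whenever $(\varphi,q)\in\mathcal N_{\delta_0}$ is a strong solution with $\|\varphi\|_{W^{2,p}}\le R$. Then choose $\delta\le\delta_0/2$ according to Lemma 6.

*Step 3: An improved bound.* Let $(\varphi,q)\in\mathcal N_\delta$ solve (36). It lies in $\mathcal K$ by Theorem 3. Compare it with $(\varphi_0,q_0)$, using $w=I_h(g-\bar g)$. The two complementarity conditions give

$$\int\mu\,(z(\varphi)-z(\varphi_0))\le(1-t)\int\mu\,(\bar z-z(\varphi_0))-\alpha\int\mu q\le Ch.$$

By (35), $\|u\|_{H^1}+\|\mu\|_*\le C\varepsilon+o(1)$ as $h\to0$. Average $\nabla u$ over a ball, test $\mu$ with a bump function, and use (22). With $\beta=s_1-\frac12$, this gives

$$\|u\|_{W^{1,\infty}}+\|\mu\|_\infty\le Cr^\beta+Cr^{-d/2}\big(\|u\|_{H^1}+\|\mu\|_{H^{-1/2}}\big)\qquad(h\le r\le1). \tag{37}$$

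Choose first $r$, and then $\varepsilon$ and $h_0$, sufficiently small. Every solution of (36) in $\mathcal N_\delta$ then lies in $\mathcal N_{\delta/2}$.

*Step 4: Discrete existence and uniqueness.* Fix $h\le h_0$. The set of parameters for which (36) has a solution in $\mathcal N_\delta$ is nonempty, and it is closed by compactness. We show that it is open.

Write $\varphi=I_hg+v$. Then (36) is the variational inequality on $\mathbf U_h\times\{q\ge0\}$ for the continuous map

$$(v,q)\mapsto\big(\mathcal L_\varphi-t\mathcal R_0,\ \Pi_h(z+\psi)+\alpha q\big).$$

Let $(v_*,q_*)$ be a solution in $\mathcal N_\delta$. Restrict the inequality to a product of small closed balls about it. By Step 3 and $C_4>C_1$, this product lies in $\mathcal K\cap\mathcal N_\delta$ for all nearby parameters. The restricted inequality has a solution by Brouwer's theorem.

For the original parameters, this solution is unique. Indeed, Lemma 5 d) and (S) force $v=v_*$. The first equation then holds, and Lemma 5 b) forces $q=q_*$. Solutions for nearby parameters therefore converge to $(v_*,q_*)$. They lie inside the balls, and so they solve (36).

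By connectedness, (10) has a solution in $\mathcal N_{\delta/2}$. For two solutions of (10) with the same $\alpha$, the last term in (35) is nonpositive. Taking $w=I_h(g-g')$ gives

$$\|\varphi_h-\varphi_h'\|_{H^1}+\|q_h-q_h'\|_*\le C\big(\|f-f'\|_{L^2}+\|g-g'\|_{C^1}\big). \tag{38}$$

In particular, the solution is unique in $\mathcal N_\delta$.

*Step 5: Existence of a strong solution.* By (22) and the Arzelà-Ascoli argument, a subsequence of $(\varphi_h,q_h)$ converges in $W^{1,\infty}\times L^\infty$ as $h\to0$. Using (4), we see that the limit satisfies (6). It also satisfies (22) with $s=s_2$ and $h=0$. By Step 2, it is a strong solution with $\|\varphi\|_{W^{2,p}}\le R$. For small $\delta$ it satisfies (G), and Lemma 1 shows that it satisfies (S).

*Step 6: Error estimates.* Let $(\varphi,q)\in\mathcal N_\delta$ be any strong solution with $\|\varphi\|_{W^{2,p}}\le R$, and write $z=z(\varphi)$. Apply (35) to $(\varphi_h,q_h)$ and $(\varphi,\Pi_hq)$, with $w=I_h\varphi-\varphi$. By (32) and Lemma 5 a),

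$$\|w\|_++\|\mathcal R\|_{\mathbf U_h'}\le Ch.$$

With $\mu=q_h-\Pi_hq$, complementarity gives

$$\int\mu\,(z(\varphi_h)-z)\le\int z\,\Pi_hq-\alpha\int\mu q_h\le\int z\,\Pi_hq+\alpha\|q\|_{H^{1/2}}\|\mu\|_*.$$

A cell contributes to $\int z\,\Pi_hq$ only if it contains a point with $q>0$ and a point with $z>0$. At the first point $z$ and $\nabla z$ vanish, and at the second $q$ vanishes. On such a cell, $z\le Ch\operatorname{osc}_{Ch}\nabla z$ and $\Pi_hq\le\operatorname{osc}_{Ch}q$. Hence

$$\int z\,\Pi_hq\le Ch^{1+2s_1}\le Ch^2.$$

Since $\alpha\le c_\alpha h$, (35) and (32) prove (12). Estimate (37), applied to the error with $r=h^{2/(2\beta+d)}$, gives (13) with $\beta_0=2\beta/(2\beta+d)$.

Every strong solution in the stated class is thus the limit of the same discrete solutions. This proves uniqueness. Passing to the limit in (38) gives the Lipschitz estimate. □

## 7 Semismooth Newton method

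Write (10) as $H(\varphi_h,q_h)=0$, and let $\partial H$ denote Clarke's generalized Jacobian.

**Algorithm SN**

1. *Choose $x^0\in(I_hg+\mathbf U_h)\times M_h$.*
2. *For $k=0,1,\dots$, stop if $H(x^k)=0$. Otherwise pick $D_k\in\partial H(x^k)$ and set $x^{k+1}=x^k-D_k^{-1}H(x^k)$.*

**Theorem 4** *In the setting of Theorem 2, let $\Psi$ be affine. For $x^0$ sufficiently close to $(\varphi_h,q_h)$, Algorithm SN is well defined. It terminates at this solution or converges to it q-superlinearly. The deformation block $A_k$ of $D_k$ satisfies*

$$c\|v\|_{H^1}^2\le\langle A_kv,v\rangle\le C\|v\|_{H^1}^2\qquad\forall v\in\mathbf U_h.$$

*The constants $c,C$ are independent of $h$, $\alpha$ and the active set. The neighborhood of convergence may depend on $h$ and $\alpha$.*

*Proof* By Lemma 5, $H$ is Lipschitz near the solution. Parts c) and d), with $\mu=0$, give the bounds on the deformation block at points of differentiability. These bounds pass to limits and convex combinations.

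The deformed discrete surfaces are polyhedral. For affine $\Psi$, each $\int_Qz(\varphi_h)$ is therefore a semialgebraic function of the nodal values, and so is its gradient. Locally Lipschitz semialgebraic maps are semismooth [4]. Since $J$ is smooth on the discrete neighborhood, $H$ is semismooth.

Put $B=\Pi_hz'(\varphi_h)$. A vector $(v,\mu)$ in the kernel of an element of $\partial H$ satisfies

$$Av=B^*\mu,\qquad\theta\,(Bv+\alpha\mu)+(1-\theta)\mu=0,$$

with a cellwise constant $\theta\in[0,1]$. The second equation implies $\mu\,Bv\le0$ on each cell. Hence $\langle Av,v\rangle\le0$, so $v=0$. Lemma 5 b) then gives $\mu=0$.

All generalized Jacobians at the solution are thus invertible. Together with semismoothness, this implies local q-superlinear convergence [16]. □

## A Appendix

### A.1 Proof of Lemma 1

Extend $a$ to $\tilde a$ on $\mathbb R^{d-1}\times(0,1)$ by mollifying at scale $t=X_d$. Then $\|\tilde a\|_\infty\le\|a\|_\infty$ and $\|\nabla\tilde a(\cdot,t)\|_{L^4}\le Ct^{-1}\|\operatorname{osc}_ta\|_{L^4}$. Extend $\rho$ in the same way.

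Let $\tilde v,\tilde w$ be Lipschitz extensions supported in $\{t<1\}$, with $H^1$ norms controlled by the $H^{1/2}$ norms of $v,w$. Since $d\le3$, the trace theorem gives $\sup_t\|\tilde v(\cdot,t)\|_{L^4}\le C\|\tilde v\|_{H^1}$. Hölder's inequality on each slice yields

$$\|\tilde v\,\nabla\tilde a\|_{L^2}\le C\|a\|_{\mathcal M}\|v\|_{H^{1/2}}.$$

This proves the first estimate. Stokes' theorem gives

$$|\langle\partial_j\rho,avw\rangle|\le\int|\nabla\tilde\rho|\,|\nabla(\tilde a\tilde v\tilde w)|,$$

and the product rule proves the second. The last assertion follows by dominated convergence, since $t^{2s-2}$ is integrable on $(0,1)$. □

### A.2 Proof of Lemma 2

Apply (S) to functions $v=r^{1-d/2}V((\cdot-x)/r)$ with $V$ smooth and compactly supported, and let $r\to0$. At interior points this gives coercivity of the frozen tensor on $\mathbb R^d$, hence the Legendre-Hadamard condition. It extends to $\bar\Omega$ by continuity.

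For $x\in\Gamma_N$, write $\bar\rho=\bar\rho(x)+(\bar\rho-\bar\rho(x))$ on the support of $v$. The boundary terms of $\bar a$ are linear in $\bar\rho$. By the Piola identity, the constant contributes

$$\bar\rho(x)\int_\Omega D^2\!\det(\nabla\bar\varphi)[\nabla v,\nabla v].$$

Cut off the remainder at scale $r$. Its supremum is $O(r^{s_1-(d-1)/4})$, and its $[\cdot]_{s_1,0}$ seminorm stays bounded. By Lemma 1, its contribution tends to zero. The limit is (8). □

## References

1. J. Allard, F. Faure, H. Courtecuisse, F. Falipou, C. Duriez, and P. G. Kry, *Volume contact constraints at arbitrary resolution*, ACM Trans. Graph., 29 (2010).
2. J. Andersson, *Optimal regularity for the Signorini problem and its free boundary*, Invent. Math., 204 (2016), pp. 1–82.
3. F. Ben Belgacem, P. Hild, and P. Laborde, *Extension of the mortar finite element method to a variational inequality modeling unilateral contact*, Math. Models Methods Appl. Sci., 9 (1999), pp. 287–303.
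4. J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.
5. P. G. Ciarlet, *Mathematical Elasticity, Vol. I*, North-Holland, Amsterdam, 1988.
6. P. G. Ciarlet and J. Nečas, *Injectivity and self-contact in nonlinear elasticity*, Arch. Rational Mech. Anal., 97 (1987), pp. 171–188.
7. G. Dolzmann, *Optimal convergence for the finite element method in Campanato spaces*, Math. Comp., 68 (1999), pp. 1397–1427.
8. G. Drouet and P. Hild, *An accurate local average contact method for nonmatching meshes*, Numer. Math., 136 (2017), pp. 467–502.
9. M. Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, Pisa, 2012.
10. S. Hüeber and B. I. Wohlmuth, *An optimal a priori error estimate for nonlinear multibody contact problems*, SIAM J. Numer. Anal., 43 (2005), pp. 156–173.
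11. M. Lenoir, *Optimal isoparametric finite elements and error estimates for domains involving curved boundaries*, SIAM J. Numer. Anal., 23 (1986), pp. 562–580.
12. T. W. McDevitt and T. A. Laursen, *A mortar-finite element formulation for frictional contact problems*, Internat. J. Numer. Methods Engrg., 48 (2000), pp. 1525–1547.
13. A. Z. Palmer and T. J. Healey, *Injectivity and self-contact in second-gradient nonlinear elasticity*, Calc. Var. Partial Differential Equations, 56 (2017).
14. A. Popp, M. W. Gee, and W. A. Wall, *A finite deformation mortar contact formulation using a primal-dual active set strategy*, Internat. J. Numer. Methods Engrg., 79 (2009), pp. 1354–1391.
15. M. A. Puso and T. A. Laursen, *A mortar segment-to-segment contact method for large deformation solid mechanics*, Comput. Methods Appl. Mech. Engrg., 193 (2004), pp. 601–629.
16. L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, 58 (1993), pp. 353–367.
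17. X. Ros-Oton, C. Torres-Latorre, and M. Weidner, *Semiconvexity estimates for nonlinear integro-differential equations*, Comm. Pure Appl. Math., 78 (2025).
18. X. Ros-Oton and M. Weidner, *Obstacle problems for nonlocal operators with singular kernels*, arXiv:2308.01695.
19. A. Rüland and W. Shi, *Higher regularity for the Signorini problem for the homogeneous, isotropic Lamé system*, Nonlinear Anal., 217 (2022).
20. R. Schumann, *Regularity for Signorini's problem in linear elasticity*, Manuscripta Math., 63 (1989), pp. 255–291.
21. L. Simon, *Schauder estimates by scaling*, Calc. Var. Partial Differential Equations, 5 (1997), pp. 391–407.
22. E. Spadaro, *Optimal regularity for quasilinear thin obstacle problems*, arXiv:2612.43360.
23. M. Ulbrich, S. Ulbrich, and D. Bratzke, *A multigrid semismooth Newton method for semilinear contact problems*, J. Comput. Math., 35 (2017), pp. 486–528.
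24. J. Youett, O. Sander, and R. Kornhuber, *A globally convergent filter-trust-region method for large deformation contact problems*, arXiv:1708.01455.
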